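# Moments and tails of the smoothed number of Pareto-optimal solutions in bicriteria integer optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a set of solutions in $\{0,\dots,k\}^n$ with an arbitrary weight function and a linear profit function. Suppose that the profit coefficients are independent, with densities at most $\phi\ge1$ and expected absolute values at most 1. The expected number of Pareto-optimal solutions is known to be $O(n^2k^2\phi)$. We determine how large its higher moments can be. Although the coefficients need not have a second moment, every fixed moment is polynomially bounded. For a fixed integer $c\ge1$, the largest possible $c$th moment is $\Theta((n^2\phi)^ck^{c^2+1})$. It drops to $\Theta((n^2\phi)^ck^{c(c+1)/2+1})$ if the coefficients lie in $[-1,1]$. The upper bounds hold for all parameters, and the lower bounds hold for large $n$, polynomially bounded $k$, and $\phi\le2^{n/8}$. In this range, the worst-case probability of exceeding $t\cdot n^2k^2\phi$ is $t^{-(1/4+o(1))L}$ and $t^{-(1/2+o(1))L}$, respectively, where $L=\log_{k+1}t$ tends to infinity and is at most $n/9$.

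## 1 Introduction

Many algorithms for problems with two objectives, a profit and a weight, work by listing the *Pareto-optimal* solutions. These are the solutions that cannot be improved in one objective without a loss in the other. There can be exponentially many of them, but smoothed analysis [9] shows that this is a fragile phenomenon. Beier, Röglin, Rösner, and Vöcking [1] consider an arbitrary set $\mathcal S\subseteq\{0,\dots,k\}^n$, an arbitrary weight function, and a linear profit function with independent random coefficients. If these have densities at most $\phi$ and bounded expected absolute values, then the number $q$ of Pareto-optimal solutions satisfies $\mathbf E[q]=O(n^2k^2\phi)$.

The expectation says little about how often the Pareto set is much larger. It also does not bound the expected running time of an algorithm that is quadratic in $q$. Two features of the theorem in [1] lead to the questions studied here. First, the theorem assumes only a first moment of the coefficients. Does anything beyond the first moment of $q$ remain polynomial under this assumption? Second, it identifies $k^2$ as the correct dependence on the domain. Does the $c$th moment then grow like $k^{2c}$?

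We show that the first answer is yes and the second is no, and we find the exact exponent of $k$. It is quadratic in $c$, and it depends on whether the coefficients have bounded support.

The reason is roughly as follows. An instance with the largest expectation has Pareto-optimal profits that cover a range of length $nk$ with gaps of length $1/(nk\phi)$. The gaps become finer if some unusually small coefficients form a geometric progression with ratio $k+1$. Each further term multiplies $q$ by $k+1$, and the $j$th term has probability about $(k+1)^{-j}$. With unbounded support, a second progression of unusually large coefficients can extend the range at a similar cost. Our upper bounds show that nothing is substantially worse than these two progressions.

### 1.1 Related work

The first polynomial bound on $\mathbf E[q]$ is due to Beier and Vöcking [2] and concerns binary variables. They also obtained a lower bound of $\Omega(n^2)$ from exponentially growing weights. Brunsch, Goyal, Rademacher, and Röglin [3] raised it to $\Omega(n^2\phi)$ by repeatedly copying the Pareto set. For integer variables, [1] complements its upper bound with a lower bound of $\Omega(n^2k^2)$, for $k$ between a multiple of $\log n$ and a polynomial in $n$. That construction treats sums of several variables as *virtual items*. Our lower bounds use all three of these ideas.

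Higher moments were first bounded by Röglin and Teng [8], for binary variables and any fixed number of objectives. Moitra and O'Donnell [5] improved the bound on the expectation and asked for better bounds on the moments. The strongest ones that we know of are due to Brunsch and Röglin [4, Theorem 4 of the arXiv version]. For two objectives, coefficients in $[-1,1]$, and constant $c$, they give
$$\mathbf E[q^c]\le k^{4(c+1)^2}\cdot O\big((n^2\phi^2)^c\big),$$
where $\phi^2$ can be replaced by $\phi$ if all densities are quasiconcave. Their bounds also lead to quasi-polynomially decaying tail estimates and, unlike ours, cover more than two objectives. We know of no earlier bound on higher moments under the assumptions of [1], and of no lower bound on them beyond what follows from the expectation. See [7] for a survey.

### 1.2 Model and notation

We use the model of [1]. Let $\mathcal D\subseteq\mathbb Z$ be finite, with $d=|\mathcal D|\ge2$ and $\Delta=\max\mathcal D-\min\mathcal D$. An *instance* consists of a set $\mathcal S\subseteq\mathcal D^n$, a weight function $w\colon\mathcal S\to\mathbb R$ to be minimized, and densities for independent random variables $p_1,\dots,p_n$. The profit $p\cdot x$ is to be maximized. The density of $p_i$ is at most $\phi_i$, and $\mu_i=\mathbf E[|p_i|]$ is finite. The *spread* $\operatorname{sp}(\mathcal S)$ is the difference between the largest and the smallest profit in $\mathcal S$, with $\operatorname{sp}(\emptyset)=0$. We write $[n]=\{1,\dots,n\}$, and $c$ always denotes a positive integer.

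To compare upper and lower bounds we take $\mathcal D=\{0,\dots,k\}$, so that $d=k+1$, and a common density bound $\phi\ge1$. In the *general model* we require $\mu_i\le1$ for all $i$. In the *bounded model* we require $p_i\in[-1,1]$ for all $i$. We set
$$N=n^2k^2\phi,\qquad \zeta(c)=\begin{cases}(c-1)^2&\text{in the general model,}\\ (c-1)(c-2)/2&\text{in the bounded model,}\end{cases}$$
and, for $t\ge1$,
$$\psi(t)=\min_{c\ge1}\ d^{\zeta(c)}\,t^{-c}.$$

### 1.3 Our results

Our first bound has the same assumptions as the bound on the expectation in [1].

**Theorem 1** *For every instance and every $c$,*
$$\mathbf E[q^c]\le\left(32\,\Delta d\Big(\sum_{i=1}^n\phi_i\Big)\Big(\sum_{i=1}^n\mu_i\Big)\right)^{c}d^{(c-1)^2}.$$

The extra power of $d$ is smaller when the spread is bounded, and it then vanishes for the second moment.

**Theorem 2** *For every instance, every $c$, and every $R>0$,*
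$$\mathbf E\big[q^c\,\mathbf 1\{\operatorname{sp}(\mathcal S)\le R\}\big]\le\left(d+16\,Rd\sum_{i=1}^n\phi_i\right)^{c}d^{(c-1)(c-2)/2}.$$

In the bounded model we may take $R=nk$. Hence, in both models,
$$\mathbf E[q^c]\le(64N)^c\,d^{\zeta(c)}\qquad\text{and}\qquad\mathbf{Pr}[q\ge64Nt]\le\psi(t).\tag{1}$$
No quasiconcavity is needed. The next theorem matches (1).

**Theorem 3** *For every $\gamma\ge1$ there are $\kappa>0$ and $n_0$ such that the following holds in both models. Let*
$$n\ge n_0,\qquad 1\le k\le n^\gamma,\qquad 1\le\phi\le2^{n/8}.\tag{2}$$
*Let $t\ge1$, and suppose that $c\le n/8$ attains the minimum in $\psi(t)$. Then there is an instance with $\mathcal S=\{0,\dots,k\}^n$ for which*
$$\mathbf{Pr}[q\ge Nt/100]\ge(\kappa/c^3)^c\,\psi(t).$$
*For $k=1$ it is a knapsack instance with weights $w_i=2^i$ and non-negative profits.*

In the following corollaries, hidden constants may depend on $\gamma$.

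**Corollary 1** *Assume (2) and $c\le n/8$. The supremum of $\mathbf E[q^c]^{1/c}$ over all instances lies between $\Omega(c^{-3})\cdot Nd^{\zeta(c)/c}$ and $64\,Nd^{\zeta(c)/c}$. In particular, for fixed $c$,*
$$\sup\mathbf E[q^c]=\begin{cases}\Theta\big((n^2\phi)^c\,k^{c^2+1}\big)&\text{in the general model,}\\ \Theta\big((n^2\phi)^c\,k^{c(c+1)/2+1}\big)&\text{in the bounded model.}\end{cases}$$

The exponents of $k$ are thus $2,5,10,17,\dots$ and $2,4,7,11,\dots$, respectively. As a by-product, the case $c=1$ gives a lower bound that is also tight in $\phi$, as asked for in [1].

**Corollary 2** *Assume (2), let $t\ge1$, and let $L=\log_dt\le n/9$. The supremum of $\mathbf{Pr}[q\ge tN]$ over all instances equals $\psi(t)$ up to a factor of $(L+2)^{O(L+2)}$. As $L\to\infty$, it is $t^{-(1/4+o(1))L}$ in the general model and $t^{-(1/2+o(1))L}$ in the bounded model.*

For example, for $1\le t\le d$ the supremum is $\Theta(1/t)$ in the general model and $\Theta(1/t^2)$ in the bounded model. The instances that attain these bounds depend on $t$.

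For $k>1$, the weight function in Theorem 3 need not be linear. Requiring linearity costs at most a single factor of $d$ in the lower bound on the moment, whatever the value of $c$.

**Theorem 4** *Assume (2) and $c\le n/8$. In both models there is an instance with $\mathcal S=\{0,\dots,k\}^n$, linear weights $w_i=d^i$, and non-negative profits for which*
$$\mathbf E[q^c]\ge(\kappa'N/c^3)^c\,d^{\zeta(c)-1},$$
*where $\kappa'>0$ depends only on $\gamma$.*

So the quadratic exponents already occur in the bounded knapsack problem. We do not determine the exact dependence on $k$ for linear weights, the polynomial factor in $c$ in Corollary 1, or the behavior for superpolynomial $k$.

**Knapsack problem** The Nemhauser-Ullmann algorithm [6] runs in time $\Theta(T)$, where $T=\sum_{i=1}^nq_i$ and $q_i$ is the number of Pareto-optimal solutions over the first $i$ items. It is shown in [1] that $\mathbf E[T]=O(n^3\phi)$. We obtain the worst-case tail of $T$.

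**Corollary 3** *Let $1\le\phi\le2^{n/8}$, and let $t\to\infty$ with $\log_2t\le n/9$. Over knapsack instances with non-negative profits, the supremum of $\mathbf{Pr}[T\ge t\,n^3\phi]$ is $t^{-(1/4+o(1))\log_2t}$ in the general model and $t^{-(1/2+o(1))\log_2t}$ in the bounded model.*

Section 2 contains the upper bounds. Section 3 contains the lower bounds and the proofs of the corollaries.

## 2 Upper bounds on the moments of the number of Pareto-optimal solutions

Order $\mathcal S$ by increasing weight, with ties broken in a fixed way. A solution in a subset $\mathcal S'\subseteq\mathcal S$ is a *record* of $\mathcal S'$ if its profit is strictly larger than that of all earlier solutions in $\mathcal S'$. Let $q(\mathcal S')$ be the number of records of $\mathcal S'$. Almost surely all profits are distinct, and then every Pareto-optimal solution is a record of $\mathcal S$. In this section we may therefore let $q=q(\mathcal S)$. We assume $\mathcal S\neq\emptyset$.

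As in [1], we slice $\mathcal S$ along a coordinate and defer the choice of the corresponding coefficient. For $i\ne j$ let
$$Q_i=\sum_{a\in\mathcal D}q(\{x\in\mathcal S\mid x_i=a\}),\qquad Q_{ij}=\sum_{a,b\in\mathcal D}q(\{x\in\mathcal S\mid x_i=a,\ x_j=b\}).$$
A record remains a record in every subset that contains it, so
$$q\le Q_i\le Q_{ij}.\tag{3}$$
Moreover, $Q_i$ does not depend on $p_i$, and $Q_{ij}$ depends on neither $p_i$ nor $p_j$.

A *step* is a pair $(x,y)$ of consecutive records of $\mathcal S$. Its *gain* is $p\cdot(y-x)>0$, and it *changes* coordinate $i$ if $x_i\ne y_i$. There are $q-1$ steps, and their gains sum to at most the spread. Hence, for $R>0$,
$$\operatorname{sp}(\mathcal S)\le R\quad\Longrightarrow\quad\text{at least }q/2-1\text{ steps have gain at most }2R/q.\tag{4}$$

For $\rho\ge0$, let $s_i(\rho)$ be the number of steps that change coordinate $i$ and have gain at most $\rho/q$. This threshold depends on $q$, and hence on $p_i$. Both theorems rest on the following lemma, which we prove afterwards.

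**Lemma 1** *Let $c\ge2$, and let $Z$ and $\rho$ be non-negative random variables that are determined by the $p_j$ with $j\ne i$. Then*
$$\mathbf E\big[Z\,q^{c-1}s_i(\rho)\big]\le4\phi_i\,\mathbf E\big[Z\rho\,Q_i^{c-1}\big].$$

**Proof of Theorem 1** Let $W=\sum_j|p_j|$ and $W_i=W-|p_i|$. Then $\operatorname{sp}(\mathcal S)\le\Delta W$, and $W>0$ almost surely.

**Claim** Almost surely, $q\le2n\Delta+2\sum_{i}s_i(4\Delta W_i)$.

*Proof* Suppose that $q>2n\Delta$, and let $i^*$ maximize $|p_i|$. By (4), at least $q/2-1$ steps have gain at most
$$2\Delta W/q<W/n\le|p_{i^*}|.$$
A step that changes only $i^*$ has gain at least $|p_{i^*}|$. So each of these steps changes some coordinate $i\ne i^*$. For such an $i$ we have $W\le2W_i$, and the step is counted by $s_i(4\Delta W_i)$. Thus $q\le2+2\sum_is_i(4\Delta W_i)$. □

Let $M_c=\max_{\mathcal S'\subseteq\mathcal S}\mathbf E[q(\mathcal S')^c]$, and let $c\ge2$. We multiply the claim by $q^{c-1}$ and apply Lemma 1 to obtain
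$$\mathbf E[q^c]\le2n\Delta M_{c-1}+32\Delta\sum_i\sum_{j\ne i}\phi_i\,\mathbf E\big[|p_j|\,Q_i^{c-1}\big].$$
The variable $Q_{ij}$ is independent of $p_j$, and it is a sum of $d^2$ terms of the form $q(\mathcal S')$. By (3) and Minkowski's inequality,
$$\mathbf E\big[|p_j|\,Q_i^{c-1}\big]\le\mu_j\,\mathbf E\big[Q_{ij}^{c-1}\big]\le\mu_j\,d^{2(c-1)}M_{c-1}.$$
This is the reason why a first moment of the coefficients suffices.

Next, $\mu_i\ge\int_0^{1/(2\phi_i)}(1-2\phi_iz)\,dz=1/(4\phi_i)$, which gives $n\le4\sum_i\phi_i\mu_i$. The term $2n\Delta M_{c-1}$ is therefore covered by adding the terms $j=i$ to the double sum. The same argument applies to every non-empty subset of $\mathcal S$. With $B=(\sum_i\phi_i)(\sum_i\mu_i)$, we conclude that
$$M_c\le32\Delta B\,d^{2(c-1)}M_{c-1}.$$

Theorem 1 of [1] states that the expected number of Pareto-optimal solutions of any instance is at most $4\Delta dB+dn+1$. Applied with distinct weights that induce our order, it gives $M_1\le12\Delta dB$, because $n\le4B$. Hence
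$$M_c\le(32\Delta B)^c\,d^{1+c(c-1)}=(32\Delta dB)^c\,d^{(c-1)^2}.\qquad\square$$

**Proof of Theorem 2** Let $\tilde q(\mathcal S')=q(\mathcal S')\,\mathbf 1\{\operatorname{sp}(\mathcal S')\le R\}$ and $\tilde M_c=\max_{\mathcal S'\subseteq\mathcal S}\mathbf E[\tilde q(\mathcal S')^c]$. Let $Z_i$ be the indicator of the event that all $d$ slices $\{x\in\mathcal S\mid x_i=a\}$ have spread at most $R$. It does not depend on $p_i$, and it equals 1 if $\operatorname{sp}(\mathcal S)\le R$. For $c\ge2$, (4) gives
$$\tilde q(\mathcal S)^c\le2\,\tilde q(\mathcal S)^{c-1}+2\sum_iZ_i\,q^{c-1}s_i(2R).$$
The variable $Z_iQ_i$ is at most the sum of $\tilde q$ over the $d$ slices, so $\mathbf E[Z_iQ_i^{c-1}]\le d^{c-1}\tilde M_{c-1}$. We apply Lemma 1, to $\mathcal S$ and likewise to its subsets. With $A=1+16R\sum_i\phi_i$, this yields
$$\tilde M_c\le\Big(2+16R\,d^{c-1}\sum_i\phi_i\Big)\tilde M_{c-1}\le A\,d^{c-1}\tilde M_{c-1}.$$
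In particular, $\tilde M_1^2\le\tilde M_2\le Ad\,\tilde M_1$, and so $\tilde M_1\le Ad$. It follows that
$$\tilde M_c\le A^c\,d^{1+c(c-1)/2}=(Ad)^c\,d^{(c-1)(c-2)/2}.\qquad\square$$

We derive Lemma 1 from an inequality about intervals on the real line.

**Lemma 2** *Let $I_1,\dots,I_Q$ be non-empty open intervals, possibly unbounded, and let $\rho\ge0$. Let $q(z)$ be the number of these intervals that contain $z$. Let $s(z)$ be the number of those that contain $z$ and have an endpoint within distance $\rho/q(z)$ of $z$. Then*
$$\int_{\mathbb R}q(z)s(z)\,dz\le4\rho Q.$$

**Proof of Lemma 1** Fix all $p_j$ with $j\ne i$. This fixes $Z$, $\rho$, and $Q_i$. For $y\in\mathcal S$, let $I_y$ be the set of all $z$ such that $y$ is a record of $\mathcal S$ when $p_i=z$. It is defined by finitely many strict linear inequalities in $z$, so it is an open interval. It is empty unless $y$ is a record of its slice, so at most $Q_i$ of the intervals are non-empty. We apply Lemma 2 to these intervals. For $p_i=z$ we have $q=q(z)$.

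Suppose that, for $p_i=z$, the step $(x,y)$ changes coordinate $i$ and has gain $G\le\rho/q(z)$. For $p_i=z-G/(y_i-x_i)$, the solutions $x$ and $y$ have equal profit, and so $y$ is not a record. As $|y_i-x_i|\ge1$, the interval $I_y$ contains $z$ and has an endpoint within distance $G$ of $z$. Different steps end in different solutions $y$, and hence $s_i(\rho)\le s(z)$.

By (3), the conditional expectation of $q^{c-1}s_i(\rho)$ is therefore at most
$$Q_i^{c-2}\,\phi_i\int_{\mathbb R}q(z)s(z)\,dz\le4\phi_i\rho\,Q_i^{c-1}.$$
Multiplying by $Z$ and taking expectations proves the lemma. □

**Proof of Lemma 2** Let $a_j$ be the left endpoint of $I_j$. Let $s^-(z)$ count the intervals $I_j\ni z$ with $z-a_j\le\rho/q(z)$. By symmetry, it suffices to show that $\int q(z)s^-(z)\,dz\le2\rho Q$.

We sweep $z$ from left to right and maintain the set $J$ of indices of the current intervals. At an endpoint, we first delete the intervals that end there and then insert those that start there, one at a time. We track the potential
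$$V=\sum_{j\in J}\max\{0,\ \rho-|J|\,(z-a_j)\},$$
in which a term with $a_j=-\infty$ is zero. The potential is zero to the left of all finite endpoints, and it is never negative. It changes in three ways.

- Between endpoints, $V$ is continuous and piecewise linear. Its slope is $-q(z)s^-(z)$ at all but finitely many points.
- An insertion adds a term equal to $\rho$ and increases no other term.
- A deletion removes a non-negative term. Suppose that $r\ge1$ intervals remain. A remaining term with $z-a_j=\alpha$ increases by at most $\alpha$, and it increases only if $r\alpha<\rho$. So each of the $r$ terms increases by at most $\rho/r$.

There are at most $2Q$ insertions and deletions, and each increases $V$ by at most $\rho$. The total decrease between endpoints, which equals $\int q(z)s^-(z)\,dz$, is therefore at most $2\rho Q$. □

## 3 Lower bounds on the moments and the tail

Throughout this section we assume (2), with $n_0$ sufficiently large in terms of $\gamma$. We set
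$$h=\lfloor n/7\rfloor\ge n/8+2\qquad\text{and}\qquad g=\frac1{nk\phi}.$$

An *item* is a vector $v\in\{0,1\}^n$ together with a *multiplicity* $m\in[k]$. Its profit is $p\cdot v$. We consider lists of items $(v_1,m_1),\dots,(v_\ell,m_\ell)$ with $\sum_jm_jv_j\le(k,\dots,k)$. Such a list defines a weight function as follows. Enumerate the solutions $\sum_jy_jv_j$ with $y_j\in\{0,\dots,m_j\}$ in lexicographic order of $y$, where $y_\ell$ is most significant. Assign strictly increasing weights in the order of first appearance, and give larger weights to all other points of $\{0,\dots,k\}^n$.

Let $\sigma$ be the sequence of profits in this enumeration, and let $P$ be its maximum. An entry of $\sigma$ that exceeds all earlier entries belongs to a first appearance, and that solution is Pareto-optimal. Fix a resolution $\varepsilon>0$. We say that the list has *reach* $U$ if, for every $z\in[P-U,P]$, the first entry of $\sigma$ that is at least $z$ is at most $z+\varepsilon$. A list with reach $U$ also has every smaller reach.

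**Lemma 3**

*(a) The empty list has reach $\varepsilon$.*

*(b) Appending an item to a list with reach $U$ gives a list with reach $U$. If the item has multiplicity $m$ and profit $\pi\in(0,U]$, then the new list has reach $U+m\pi$.*

*(c) If a list has reach $U$, then $q\ge U/\varepsilon$.*

**Proof** Part (a) holds because $\sigma=(0)$. For (c), the intervals $[\pi-\varepsilon,\pi]$, where $\pi$ ranges over the profits of the Pareto-optimal solutions, cover $[P-U,P]$.

For (b), let the item have profit $\pi$ and multiplicity $m$. The new sequence is the concatenation of the copies $\sigma+j\pi$ for $j=0,\dots,m$. If $\pi\le0$, then neither the maximum nor the relevant first entries change.

Let $\pi>0$, so that the new maximum is $P+m\pi$. For $z\le P+m\pi$, let $j\ge0$ be minimal with $z\le P+j\pi$. The first entry that is at least $z$ lies in copy $j$. It is at most $z+\varepsilon$ provided that $u=P+j\pi-z$ is at most $U$. This is the case if $z\ge P+m\pi-U$, which proves the first statement. Now let $\pi\le U$ and $z\ge P-U$. If $j=0$, then $u\le U$. If $j\ge1$, then $u<\pi\le U$ by minimality. This proves the second statement. □

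We assemble lists from *gadgets* on disjoint sets of variables. A gadget consists of densities for its variables and a list of items supported on them. It *lifts $U$ to $U'$ with probability $\delta$* if, on an event of probability at least $\delta$ that depends only on its own variables, appending it to any list with reach $U$ gives reach $U'$. When gadgets are concatenated, these probabilities multiply.

A gadget is *plain* if its profits are non-negative and its items are the unit vectors of its variables, each with multiplicity $k$. If plain gadgets together use all $n$ variables, then their concatenation orders the solutions as the linear weights $w_i=d^i$ do, after renumbering the variables.

**Lemma 4** *Let $c\le n/8$. There is a constant $\kappa_0\in(0,1]$, depending only on $\gamma$, for which the following gadgets exist. The densities in (a)–(c) are admissible in the bounded model, and those in (d) are admissible in the general model.*

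*(a) For $\max\{1,d^{c-2}\}\le t_1\le d^{c-1}$, a gadget on at most $2h$ variables that lifts $eg/t_1$ to $g$ with probability $(\kappa_0/c^2)^c\,d^{(c-1)(c-2)/2}\,t_1^{-c}$. It is plain if $k=1$ or $t_1=d^{c-1}$.*

*(b) For $m\in\{1,k\}$, a gadget on at most $h$ variables that lifts $mg/2$ to $3/(2\phi)$ with probability $\kappa_0$. It is plain if $m=k$.*

*(c) A plain gadget on at most $2h$ variables that lifts $3/(2\phi)$ to $1+kh/2$ with probability $1/2$.*

*(d) For $d^{c-1}\le t_2\le d^c$, a plain gadget on at most $h$ variables that lifts $1+kh/2$ to $hdt_2/4$ with probability $(4c)^{-c}\,d^{c(c-1)/2}\,t_2^{-c}$.*

Gadgets (a) and (d) are the two geometric progressions from the introduction. We prove the lemma in Sect. 3.3.

### 3.1 Lower bound for general weight functions

The ratio of the terms for $c+1$ and $c$ in the definition of $\psi(t)$ is $d^{c-1}/t$ in the bounded model and $d^{2c-1}/t$ in the general model. Hence $c$ attains the minimum for $t\ge1$ if and only if
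$$d^{c-2}\le t\le d^{c-1}\quad\text{(bounded model)},\qquad d^{2c-3}\le t\le d^{2c-1}\quad\text{(general model)}.\tag{5}$$

**Proof of Theorem 3** In the bounded model let $t_1=t$. In the general model, (5) allows us to write $t=t_1t_2$ with $t_1$ and $t_2$ in the ranges of Lemma 4. Let $\varepsilon=eg/t_1$. We concatenate gadget (a), gadget (b) with $m=1$, gadget (c), and, in the general model only, gadget (d). This uses at most $6h$ variables. We append the remaining variables, of which there are at least $h$, as a plain gadget with profits uniform on $[0,1]$.

Suppose that all of the gadgets from Lemma 4 succeed. By Lemma 3, in the bounded and the general model, respectively,
$$q\ge\frac{kh}{2\varepsilon}\ge\frac{Nt}{16e}\qquad\text{and}\qquad q\ge\frac{hdt_2}{4\varepsilon}\ge\frac{Nt}{32e}.$$
Both bounds are at least $Nt/100$. Since $(c-1)(c-2)/2+c(c-1)/2=(c-1)^2$, the probability of success in either model is at least
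$$\frac{\kappa_0}2\Big(\frac{\kappa_0}{4c^3}\Big)^cd^{\zeta(c)}t^{-c}\ge\Big(\frac{\kappa}{c^3}\Big)^c\psi(t),\qquad\text{where }\kappa=\kappa_0^2/8.$$
For $k=1$ all gadgets are plain, which gives the last statement. □

**Proof of Corollary 1** The upper bound is (1). By (5), every $c$ attains the minimum for some $t\ge1$. For this $t$, Theorem 3 gives
$$\mathbf E[q^c]\ge\Big(\frac{Nt}{100}\Big)^c\Big(\frac\kappa{c^3}\Big)^cd^{\zeta(c)}t^{-c}=\Big(\frac{\kappa N}{100c^3}\Big)^cd^{\zeta(c)}.$$
Finally, $2c+\zeta(c)$ equals $c^2+1$ in the general model and $c(c+1)/2+1$ in the bounded model. □

**Proof of Corollary 2** Let $c$ and $c'$ attain the minima in $\psi(t)$ and $\psi(100t)$. By (5), $c\le L+2$ and $c'\le L+9\le n/8$. Markov's inequality and (1) give $\mathbf{Pr}[q\ge tN]\le64^c\psi(t)$. Theorem 3, applied to $100t$, gives an instance with
$$\mathbf{Pr}[q\ge tN]\ge\Big(\frac{\kappa}{c'^3}\Big)^{c'}\psi(100t)\ge\Big(\frac{\kappa}{100c'^3}\Big)^{c'}\psi(t).$$
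This proves the first statement. For the second, $\log_d\psi(t)=\min_c(\zeta(c)-cL)$ equals $-L^2/4+O(L+1)$ in the general model and $-L^2/2+O(L+1)$ in the bounded model, whereas $(L+2)^{O(L+2)}=d^{o(L^2)}$. □

**Proof of Corollary 3** By (1) and Minkowski's inequality, $\mathbf E[T^c]\le(64n^3\phi)^c\,2^{\zeta(c)}$. In the proof of Theorem 3, the required reach is attained before the last $h\ge n/8$ items are appended, and these items preserve it. So on the event of success we have $T\ge n^3\phi t/800$. We now repeat the proof of Corollary 2 with $d=2$ and with 800 in place of 100. □

### 3.2 Lower bound for linear weight functions

**Proof of Theorem 4** We follow the proof of Theorem 3 with $t_1=d^{c-1}$ and, in the general model, $t_2=d^c$. Then gadget (a) is plain. We use gadget (b) with $m=k$, so that it is plain as well.

Between (a) and (b) we insert a plain gadget on $h$ further variables, with profits uniform on $[0,1/\phi]$. One of these profits lies in $[g/2,g]$ with probability
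$$1-\Big(1-\frac{\phi g}2\Big)^h\ge\Big(1+\frac2{h\phi g}\Big)^{-1}\ge\frac1{16d}.$$
Here and below we use that $(1-\theta)^\nu\le1/(1+\nu\theta)$ for $\theta\in[0,1]$. On this event the gadget lifts $g$ to $kg/2$, as gadget (b) requires.

At most $7h\le n$ variables are used before the remaining ones are appended, and all gadgets are plain. We obtain $\mathbf{Pr}[q\ge Nt/100]\ge(\kappa/c^3)^c\,d^{\zeta(c)}t^{-c}/(16d)$. The theorem follows with $\kappa'=\kappa/1600$. □

### 3.3 Proof of Lemma 4

Gadgets (a) and (b) are made of *blocks*. A block on $\nu$ variables contains on the order of $\nu k/m$ items of multiplicity $m$, and most pairs of these items have independent profits.

**Lemma 5** *There is a constant $\Gamma\ge1$, depending only on $\gamma$, with the following property. Let $m\in[k]$ and $\nu\in[n]$, and suppose that $m=k$ or $\nu\ge\sqrt n$. Then there is a gadget in the bounded model on at most $\nu$ variables, all of whose items have multiplicity $m$, such that every interval $I\subseteq[0,1/\phi]$ of length $|I|>0$ contains the profit of some item with probability at least*
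$$\Big(1+\frac\Gamma\nu+\frac{\Gamma m}{\nu k\phi|I|}\Big)^{-1}.$$
*If $m=k$, the gadget is plain.*

We assign a *target* interval $I$ to each block. The block *succeeds* if its target contains the profit of one of its items. By Lemma 3(b), its other items do not reduce the reach.

**Proof of Lemma 4** *(a)* If $c=1$, then $t_1=1$ and the empty gadget suffices. Let $c\ge2$, and set
$$\tau=t_1/d^{c-2}\in[1,d],\qquad m=\min\{k,\lfloor\tau\rfloor\},\qquad\beta=1-1/c.$$
Then $m\le\tau\le m+1$ and $\beta^{c-1}\ge1/e$. For $j\in[c-1]$ let $u_j=(eg/t_1)(\beta d)^{j-1}$. These numbers satisfy
$$g\,d^{j-1}/t_1\le u_j\le eg\le1/\phi.$$

We concatenate $c-1$ blocks, where block $j$ has the target $[\beta u_j,u_j]$ of length $u_j/c$. Each of the first $c-2$ blocks has multiplicity $k$ and $\nu=\lfloor h/c\rfloor\ge n/(16c)$. The last block has multiplicity $m$ and $\nu=h$. If $k=1$ or $t_1=d^{c-1}$, then $m=k$ and the gadget is plain.

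A success of block $j\le c-2$ lifts $u_j$ to $(1+k\beta)u_j\ge u_{j+1}$. A success of the last block lifts $u_{c-1}$ to
$$(1+m\beta)u_{c-1}\ge\beta\tau u_{c-1}=eg\beta^{c-1}\ge g.$$

The last term in the bound of Lemma 5 is at most $16\Gamma c^2t_1d^{2-j}$ for block $j\le c-2$, and at most $8\Gamma c\tau^2$ for the last block. As $t_1d^{2-j}\ge1$ and $\tau\ge1$, all blocks succeed with probability at least
$$(18\Gamma c^2)^{-(c-1)}\ \frac{d^{2c-4}}{t_1^2}\ \prod_{j=1}^{c-2}\frac{d^{j-2}}{t_1}=(18\Gamma c^2)^{-(c-1)}\,d^{(c-1)(c-2)/2}\,t_1^{-c}.$$
This proves (a) for any $\kappa_0\le1/(18\Gamma)$.

*(b)* Let $J$ be the smallest positive integer for which $u_1=(2/3)^{J-1}/\phi$ is at most $mg/2$. Then $J=O(\log n)$. Since $mg/2<1/\phi$, we also have $u_1>mg/3$. Let $u_j=(3/2)^{j-1}u_1$, so that $u_J=1/\phi$.

We concatenate $J$ blocks of multiplicity $m$. Block $j$ has the target $[u_j/2,u_j]$ and $\nu_j=\lfloor h/(2j^2)\rfloor$. We have $\sum_j\nu_j\le h$ and, for large $n$, $\nu_j\ge n/(32j^2)\ge\sqrt n$. A success of block $j$ lifts $u_j$ to $u_{j+1}$, and $u_{J+1}=3/(2\phi)$.

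The target of block $j$ has length at least $(3/2)^{j-1}mg/6$. By Lemma 5 and the inequality $1+x\le e^x$, all blocks succeed with probability at least
$$\exp\Big(-\frac{\Gamma J}{\sqrt n}-192\,\Gamma\sum_{j\ge1}j^2(2/3)^{j-1}\Big).$$
For large $n$, this is at least a positive constant that depends only on $\gamma$.

*(c)* We first double the reach repeatedly, in the manner of the copying in [3]. Let $u_j=(1+2^{j-1})/\phi$ for $j\ge0$, so that $u_0=3/(2\phi)$. For each $j$ with $u_j<1$, in increasing order, we append a variable whose profit is uniform on $[u_j-1/\phi,u_j]\subseteq[0,1]$. It always lifts $u_j$ to $2u_j-1/\phi=u_{j+1}$. After at most $\log_2\phi+2\le h$ variables, the list has reach 1.

We then append $h$ variables with profits uniform on $[0,1]$. Each increases the reach by $k$ times its profit. By symmetry, these profits sum to at least $h/2$ with probability $1/2$.

*(d)* For $j\in[c+1]$ let $a_j=(h/4)\,t_2\,d^{j-c}$. Then
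$$1\le h/4\le a_1\le hd/4\le kh/2\qquad\text{and}\qquad a_{c+1}=hdt_2/4.$$
We concatenate $c$ groups of $\nu=\lfloor h/c\rfloor\ge h/(2c)$ variables each. A profit in group $j$ is uniform on $[a_j,a_j+1]$ with probability $\theta_j=1/(4a_j)$, and it is uniform on $[0,1]$ otherwise. Its density is at most 1, and its expectation is at most $\theta_j(a_j+1)+1/2\le1$.

The initial reach is at least $1+a_1$. If some profit in group $j$ lies in $[a_j,a_j+1]$, then the group lifts $1+a_j$ to $1+a_j+ka_j=1+a_{j+1}$. Since $\nu\theta_j\le1$, this has probability at least
$$\frac{\nu\theta_j}{1+\nu\theta_j}\ge\frac{\nu\theta_j}2\ge\frac{d^{c-j}}{4c\,t_2}.$$
The product over $j\in[c]$ is $(4c)^{-c}d^{c(c-1)/2}t_2^{-c}$. □

### 3.4 Proof of Lemma 5

If $m=k$, we take $\nu$ unit vectors with profits uniform on $[0,1/\phi]$. The probability in question is $1-(1-\phi|I|)^\nu\ge(1+1/(\nu\phi|I|))^{-1}$, which suffices.

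Now let $m<k$ and $\nu\ge\sqrt n$. We use virtual items of the form introduced in [1], but we choose them deterministically. Set
$$r=\lceil2\gamma\rceil+2,\qquad b=\lfloor\nu/r\rfloor\ge\frac{\nu}{2r},\qquad K=\lfloor k/m\rfloor\ge\frac k{2m}.$$
For large $n$ we have $b^{r-1}\ge(\sqrt n/(2r))^{r-1}\ge n^\gamma\ge K$.

Form $r$ groups of $b$ variables, each group indexed by $\mathbb Z_b$, and let all profits be uniform on $[-1/\phi,1/\phi]$. An element of $\mathbb Z_b^r$ selects one variable from each group and thereby defines an item. We take all items from $K$ of the $b^{r-1}$ cosets of the subgroup generated by $(1,\dots,1)$, in any order. Every variable occurs in exactly one item of each coset, so it is used $Km\le k$ times in total. There are $Kb$ items.

The sum of $r$ independent variables that are uniform on $[-1,1]$ has a continuous density that is positive on $(-r,r)$. Let $\eta\in(0,1)$ be its minimum on $[0,1]$. Every item has its profit in $I$ with the same probability $\theta\ge\eta\phi|I|$. Let $X$ be the number of items with profit in $I$, and let $\lambda=\mathbf E[X]=Kb\theta$.

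Items without a common variable have independent profits, and every item shares a variable with at most $rK$ others. Of two distinct items, the second contains a variable that the first does not. Conditioning on all other variables shows that both profits lie in $I$ with probability at most $\theta\phi|I|\le\theta^2/\eta$. Therefore
$$\mathbf E[X^2]\le\lambda+\lambda^2+Kb\cdot rK\cdot\frac{\theta^2}\eta=\lambda+\lambda^2\Big(1+\frac r{\eta b}\Big).$$
By the Cauchy–Schwarz inequality,
$$\mathbf{Pr}[X>0]\ge\frac{\lambda^2}{\mathbf E[X^2]}\ge\Big(1+\frac r{\eta b}+\frac1\lambda\Big)^{-1}\ge\Big(1+\frac{2r^2}{\eta\nu}+\frac{4rm}{\eta\nu k\phi|I|}\Big)^{-1}.$$
The lemma follows with $\Gamma=2r^2/\eta$. □
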